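\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\imin}{i_{\min}}
\newcommand{\imax}{i_{\max}}
\newcommand{\xtss}{\widetilde{\mathbf{x}}_{\mathrm{tss}}}
\newcommand{\ptss}{\widetilde{\Phi}_{\mathrm{tss}}}
\newcommand{\hrho}{\widehat{\varrho}}

\title{A Short Proof of the Variance Bounds for\\
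Truncated Single-Sample Krylov Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stopping a Krylov iteration at a random step gives inexpensive estimates of the
linear solves and log-determinants that occur in stochastic optimization. Xu,
Cai, Huang, Chow, and Xi bounded the variance of two such estimators, TSS-Solve
and TSS-LogQF, using two separate convergence theorems, one for conjugate
gradients and one for Lanczos quadrature. We derive both variance bounds from a
single inequality for the shifted matrix $\bA+t\bI$, which we prove in full.
Setting $t=0$ gives the first bound, and integrating over $t$ gives the second.
Neither Gauss quadrature nor Bernstein ellipses are needed. The bounds also
improve: in terms of the condition number $\kappa$, the first prefactor drops
from $16\kappa$ to $4\kappa$, and the second from order $\kappa\log^2\kappa$ to
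the optimal order $\log^2\kappa$. When the sampling window starts at the first
iteration, the second bound is false as originally stated. For that case we give
a counterexample and prove a corrected bound.
\end{abstract}

\noindent\textbf{Key words.} Krylov subspace methods, randomized truncation,
shifted linear systems, log-determinant, variance bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65C05, 65F10, 65F60

\section{Introduction}\label{sec:intro}

Stochastic optimization methods can work with noisy values of an objective and
its gradient, provided that the bias and variance are under control. This is
useful when an exact evaluation calls for expensive linear algebra. In Gaussian
process regression, for example, the likelihood involves $\bx=\bA^{-1}\by$ and
$\log\det\bA$ for a large symmetric positive definite (SPD) matrix
$\bA\in\mathbb{R}^{n\times n}$. The first is approximated by the conjugate
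gradient (CG) method. The second is an average of quadratic forms
$\bz^\top\log(\bA)\bz$, which are approximated by the Lanczos process
\cite{UCS}. Stopping either iteration early introduces a bias, which can be
traded for variance by stopping at a random step and reweighting
\cite{FE,Lyne,Pot}.

Xu, Cai, Huang, Chow, and Xi \cite{XCHCX} introduced two \emph{truncated
single-sample} (TSS) estimators of this kind: TSS-Solve, written $\xtss$, for
$\bx$, and TSS-LogQF, written $\ptss$, for
$\Phi=\bz^\top\log(\bA)\bz/\|\bz\|^2$. The stopping index $Q$ is drawn from a
window $\{\imin,\dots,\imax\}$, where $1\le\imin<\imax\le n$, with probabilities
$p_j=\mathbb{P}(Q=j)>0$. Let $\kappa$ be the condition number of $\bA$ and, with
the convention $0^0=1$, put
\[
\Gamma(r)=\sum_{j=\imin}^{\imax}\frac{r^{2(j-1)}}{p_j},\qquad
\varrho=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1},\qquad
\hrho=\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}.
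\]
Their main result \cite[Theorems 3.2 and 3.4]{XCHCX} states that the mean of
each estimator is the corresponding $\imax$-step approximation, and that
\begin{align}
\Var(\xtss)&\le 16\,\kappa\,\|\bx\|^2\,\Gamma(\varrho),\label{eq:old-solve}\\
\Var(\ptss)&\le 16\big(\sqrt{\kappa+1}+1\big)^2\log^2(2\kappa)\,
\Gamma(\hrho^{\,2}).\label{eq:old-log}
\end{align}
In their proofs the analytic work is done by two quoted theorems: the Chebyshev
error bound for CG, and an error bound of Cortinovis and Kressner \cite{CK} for
Lanczos quadrature of the logarithm.

The contribution of this paper is a self-contained proof in which the second
theorem, and the approximation theory behind it, is replaced by one elementary
integral. We carry out the classical argument for CG once, for $\bA+t\bI$, and
keep track of the shift $t$. This yields
\[
\Var(\xtss)\le 4\,\kappa\,\|\bx\|^2\,\Gamma(\varrho)
\qquad\text{and, for $\imin\ge2$,}\qquad
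\Var(\ptss)\le 16\log^2(2\kappa)\,\Gamma(\varrho^2).
\]
These imply \eqref{eq:old-solve} and \eqref{eq:old-log}, since $\Gamma$ is
increasing and $\varrho<\hrho$. For $\imin=1$, the bound \eqref{eq:old-log} is
false without a condition on the scale of $\bA$. We prove a bound for that case
too, and it gives \eqref{eq:old-log} whenever the argument in \cite{XCHCX}
applies.

Section~\ref{sec:background} fixes notation and describes the earlier proofs.
Section~\ref{sec:tss} proves both theorems and derives their consequences for
concentration and sampling. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We first recall what CG and Lanczos compute, and then how their convergence has
been analyzed. As in the theorems of \cite{XCHCX}, arithmetic is exact.

\subsection{CG and Lanczos for shifted systems}\label{sub:shift}

Let $a$ and $b$ be the smallest and largest eigenvalues of $\bA$, so that
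$\kappa=b/a$. For $\by\ne0$, let $\K_0=\{0\}$ and
$\K_j=\operatorname{span}\{\by,\bA\by,\dots,\bA^{j-1}\by\}$. We use only the
following standard descriptions of the two methods \cite[Chapter 6]{Saad}.
\begin{itemize}
\item The $j$th CG iterate $\bx_j$ for $\bA\bx=\by$, started at $\bx_0=0$, is
the $\bA$-orthogonal projection of $\bx$ onto $\K_j$.
\item The $j$th Lanczos matrix is $\bT_j=\bV_j^\top\bA\bV_j$, where the columns
of $\bV_j$ form an orthonormal basis of $\K_j$ that begins with $\by/\|\by\|$.
\end{itemize}
If the spaces $\K_j$ stop growing, then $\bx_j$, $\bV_j$, and $\bT_j$ are held
constant from that step on.

For $t\ge0$, let
$\langle\mathbf{u},\mathbf{v}\rangle_t=\mathbf{u}^\top(\bA+t\bI)\mathbf{v}$,
with norm $\|\cdot\|_t$. Put $\bx(t)=(\bA+t\bI)^{-1}\by$, and let $\bx_j(t)$ be
the orthogonal projection of $\bx(t)$ onto $\K_j$ in this inner product. Thus
$\bx_j(0)=\bx_j$, and the normal equations of the projection give
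\begin{equation}\label{eq:normal}
\bx_j(t)=\bV_j(\bT_j+t\bI)^{-1}\bV_j^\top\by\qquad(j\ge1).
\end{equation}

\subsection{Earlier convergence analyses}\label{sub:earlier}

For a Lanczos run started at $\bz/\|\bz\|$, write
$s_m=\be_1^\top\log(\bT_m)\be_1$, where $\be_1$ is the first coordinate vector.
The proof of \eqref{eq:old-log} in \cite{XCHCX} rests on the estimate
\begin{equation}\label{eq:CK}
|s_m-\Phi|\le c_\kappa\,\hrho^{\,2m}\quad(m\ge1),\qquad
c_\kappa=2\big(\sqrt{\kappa+1}+1\big)\log(2\kappa),
\end{equation}
of Cortinovis and Kressner \cite[Corollary 4]{CK}, who refine an argument of
Ubaru, Chen, and Saad \cite{UCS}. That argument has three parts:
(i)~$s_m$ is identified with a Gauss quadrature rule, exact up to degree $2m-1$;
(ii)~the Chebyshev coefficients of a function analytic in a Bernstein ellipse
are bounded by its maximum there; and (iii)~the matrix is rescaled, an ellipse
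is chosen, and the complex logarithm is bounded on it. This route remains in
use; see, for example, \cite[Lemma 3.4]{MTK}. Parts (ii) and (iii) could be
replaced by the explicit Chebyshev series of the logarithm, but part (i) and a
separate argument for CG would remain. The proof below uses none of the three.

The tools we use instead are known. The orthogonality relations for CG go back
to Hestenes and Stiefel \cite{HS}, and the Chebyshev comparison polynomial is
textbook material \cite[Section 6.11]{Saad}. The link between the CG energy
error and $\by^\top\bA^{-1}\by$ is treated in \cite{GM,LSJ}. The closest earlier
work is that of Frommer, G\"uttel, and Schweitzer \cite{FGS}, from which we take
the idea of integrating CG bounds over shifts; they use it to bound the error in
$f(\bA)\by$ for Stieltjes functions $f$. Chen, Greenbaum, Musco, and Musco
\cite[Section 6]{CGMM} treat quadratic forms, including that of the logarithm,
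through complex shifts. Their bound involves a contour integral and the accuracy
of a linear solve, both of which must then be estimated; see also \cite{Sim}.
Chen and Saad \cite{CS} use the differences $s_j-s_{j-1}$ for a posteriori error
estimation. What we add is a form of the CG inequality whose dependence on the
shift is simple enough to integrate by hand, and the observation that it gives
both TSS theorems.

\section{Analysis of the TSS Krylov estimators}\label{sec:tss}

We reduce both variance bounds to the decay of increments, and then prove the
one inequality that controls this decay.

\medskip\noindent\textbf{Notation.} A norm without a subscript is Euclidean, and
$\Var(X)=\E\|X-\E X\|^2$. Given vectors or scalars $u_0,\dots,u_n$ with
increments $\Delta_j=u_j-u_{j-1}$, their TSS estimator is
\begin{equation}\label{eq:tss}
\widetilde u=u_{\imin-1}+\frac{\Delta_Q}{p_Q}.
\end{equation}
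The first step is the usual importance sampling computation, as in
\cite[Proposition 3.1]{XCHCX}.

\begin{proposition}\label{prop:basic}
We have $\E\,\widetilde u=u_{\imax}$. If $\|\Delta_j\|\le Cr^{j-1}$ for
$\imin\le j\le\imax$, then $\Var(\widetilde u)\le C^2\,\Gamma(r)$.
\end{proposition}

\begin{proof}
Summing over the window, $\E[\Delta_Q/p_Q]=\sum_j\Delta_j=u_{\imax}-u_{\imin-1}$
and
\[
\Var(\widetilde u)=\Var(\Delta_Q/p_Q)\le\E\|\Delta_Q/p_Q\|^2
=\sum_j\|\Delta_j\|^2/p_j\le C^2\,\Gamma(r).\qedhere
\]
\end{proof}

The next lemma is the classical CG estimate with an extra factor $b/(b+t)$ in
the rate. This factor will make the estimate integrable in $t$.

\begin{lemma}[Shifted CG increments]\label{lem:main}
For $t\ge0$ and $0\le m\le j$, the vector $\bd=\bx_j(t)-\bx_m(t)$ satisfies
\begin{equation}\label{eq:main}
\by^\top\bd=\|\bd\|_t^2\le
4\Big(\frac{\varrho\,b}{b+t}\Big)^{2m}\|\bx(t)\|_t^2 .
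\end{equation}
\end{lemma}

\begin{proof}
Orthogonality refers to $\langle\cdot,\cdot\rangle_t$. Since
$\K_m\subseteq\K_j$, the vector $\bd$ is the orthogonal projection of $\bx(t)$
onto $\K_j\cap\K_m^\perp$. Hence
$\|\bd\|_t^2=\langle\bx(t),\bd\rangle_t=\by^\top\bd$.

For the inequality, take the Chebyshev polynomial of $[a,b]$ in the form
\[
P(\lambda)=\big(\sqrt{b-\lambda}+\sqrt{a-\lambda}\big)^{2m}
+\big(\sqrt{b-\lambda}-\sqrt{a-\lambda}\big)^{2m}.
\]
Odd powers of the square roots cancel, so $P$ is a real polynomial of degree at
most $m$. For $\lambda\in[a,b]$, both numbers
$\sqrt{b-\lambda}\pm\mathrm{i}\sqrt{\lambda-a}$ have modulus $\sqrt{b-a}$, so
$|P(\lambda)|\le2(b-a)^m$. Also, since $a+t\ge a(1+t/b)$,
\[
P(-t)\ge\big(\sqrt{b+t}+\sqrt{a+t}\big)^{2m}
\ge(1+t/b)^m\big(\sqrt b+\sqrt a\big)^{2m}.
\]
As $(b-a)/(\sqrt b+\sqrt a)^2=\varrho$, the polynomial $R=P/P(-t)$ satisfies
$|R|\le2(\varrho b/(b+t))^m$ on $[a,b]$.

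Because $R(-t)=1$, the polynomial $1-R(\lambda)$ is divisible by $\lambda+t$,
and so $\bx(t)-R(\bA)\bx(t)\in\K_m$. Therefore $\bd$ is also the projection of
$R(\bA)\bx(t)$ onto $\K_j\cap\K_m^\perp$. Expanding in eigenvectors of $\bA$, we
conclude that
\[
\|\bd\|_t\le\|R(\bA)\bx(t)\|_t\le\max_{[a,b]}|R|\;\|\bx(t)\|_t .\qedhere
\]
\end{proof}

\subsection{TSS-Solve estimator}\label{sub:solve}

TSS-Solve is \eqref{eq:tss} applied to the CG iterates. Its variance bound is
the case $t=0$ of the lemma.

\begin{theorem}[Mean and variance of TSS-Solve]\label{thm:solve}
Let $\bA$ be SPD with condition number $\kappa$, and let
$\bx_0=0,\bx_1,\dots,\bx_n$ be the CG iterates for $\bA\bx=\by$. Then
$\xtss=\bx_{\imin-1}+(\bx_Q-\bx_{Q-1})/p_Q$ satisfies
\[
\E\,\xtss=\bx_{\imax}\qquad\text{and}\qquad
\Var(\xtss)\le4\,\kappa\,\|\bx\|^2\,\Gamma(\varrho).
\]
\end{theorem}

\begin{proof}
The case $\by=0$ is trivial. Otherwise, \eqref{eq:main} with $t=0$ and $m=j-1$
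gives
\[
a\|\bx_j-\bx_{j-1}\|^2\le\|\bx_j-\bx_{j-1}\|_0^2
\le4\varrho^{2(j-1)}\|\bx\|_0^2\le4b\,\varrho^{2(j-1)}\|\bx\|^2 .
\]
Apply Proposition~\ref{prop:basic} with $C=2\sqrt{\kappa}\,\|\bx\|$ and
$r=\varrho$.
\end{proof}

This is \eqref{eq:old-solve} with $4$ in place of $16$. Markov's inequality for
$\|\xtss-\bx_{\imax}\|^2$ turns it into a tail bound.

\begin{corollary}[Concentration of TSS-Solve]
In the setting of Theorem~\ref{thm:solve}, for every $\delta>0$,
\[
\mathbb{P}\big(\|\xtss-\bx_{\imax}\|\ge\delta\big)
\le4\,\delta^{-2}\kappa\,\|\bx\|^2\,\Gamma(\varrho).
\]
\end{corollary}

\subsection{TSS-LogQF estimator}\label{sub:log}

TSS-LogQF is \eqref{eq:tss} applied to the Lanczos values $s_j$. Its variance
bound comes from integrating the lemma over all shifts.

\begin{theorem}[Mean and variance of TSS-LogQF]\label{thm:log}
Let $\bA$ be SPD with condition number $\kappa$, let $\bz\ne0$, and let $\bT_j$
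be the Lanczos matrices for the starting vector $\bz/\|\bz\|$. Put $s_0=0$ and
$s_j=\be_1^\top\log(\bT_j)\be_1$ for $j\ge1$. Then
$\ptss=s_{\imin-1}+(s_Q-s_{Q-1})/p_Q$ satisfies
\[
\E\,\ptss=s_{\imax}\qquad\text{and}\qquad
\Var(\ptss)\le L^2\,\Gamma(\varrho^2),
\]
where $L=4\log(2\kappa)$ if $\imin\ge2$, and $L=\max\{4\log(2\kappa),|s_1|\}$ if
$\imin=1$.
\end{theorem}

\begin{proof}
Take $\by=\bz/\|\bz\|$. Then $\|\bx(t)\|_t^2=\by^\top(\bA+t\bI)^{-1}\by\le1/(a+t)$,
and \eqref{eq:normal} gives $\by^\top\bx_j(t)=\be_1^\top(\bT_j+t\bI)^{-1}\be_1$
for $j\ge1$. Let $1\le m\le j$. Apply the identity
$\log\lambda=\int_0^\infty\big(\frac1{1+t}-\frac1{\lambda+t}\big)\,dt$ to the
SPD matrices $\bT_m$ and $\bT_j$, subtract, and use \eqref{eq:main}:
\[
s_m-s_j=\int_0^\infty\by^\top\big(\bx_j(t)-\bx_m(t)\big)\,dt
\le4\varrho^{2m}\int_0^\infty\Big(\frac b{b+t}\Big)^{2}\frac{dt}{a+t}.
\]
The first integrand is nonnegative, also by \eqref{eq:main}. In the second
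integral put $v=a+t$. Since $b+t\ge\max\{b,v\}$, that integral is at most
\[
\int_a^b\frac{dv}{v}+\int_b^\infty\frac{b^2\,dv}{v^3}
=\log\kappa+\frac12\le\log(2\kappa).
\]
Thus
\begin{equation}\label{eq:log-increment}
0\le s_m-s_j\le4\log(2\kappa)\,\varrho^{2m}\qquad(1\le m\le j).
\end{equation}
Taking $m=j-1$ gives $|s_j-s_{j-1}|\le L\varrho^{2(j-1)}$ for $j\ge2$. If
$\imin=1$, the same holds for $j=1$ by the definition of $L$. Apply
Proposition~\ref{prop:basic} with $C=L$ and $r=\varrho^2$.
\end{proof}

The argument also reproves the estimate that it replaces. The space $\K_n$ is
invariant under $\bA$, so $\bA\bV_n=\bV_n\bT_n$ and $s_n=\Phi$. Hence
\eqref{eq:log-increment} with $j=n$ implies \eqref{eq:CK}, with a smaller
constant and a smaller rate. With $m=\imax$, it shows that the bias of $\ptss$
lies between $0$ and $4\log(2\kappa)\varrho^{2\imax}$. The sign of this bias was
known from the Gauss quadrature remainder formula \cite{GM,Pot}.

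Markov's inequality again gives a tail bound.

\begin{corollary}[Concentration of TSS-LogQF]
In the setting of Theorem~\ref{thm:log}, for every $\delta>0$,
\[
\mathbb{P}\big(|\ptss-s_{\imax}|\ge\delta\big)
\le\delta^{-2}L^2\,\Gamma(\varrho^2).
\]
\end{corollary}

\paragraph{Windows starting at the first iteration.}
The statement of \eqref{eq:old-log} in \cite{XCHCX} allows $\imin=1$, but in
that case no bound in terms of $\kappa$ and the $p_j$ alone can hold. Take
$\bA=\gamma\operatorname{diag}(1,2)$ with $\gamma>0$, $\bz=(1,1)^\top$, and
$p_1=p_2=\frac12$. Then $s_1=\log(3\gamma/2)$ and $s_2=\log(\sqrt2\,\gamma)$.
The estimator equals $2s_1$ or $2(s_2-s_1)$ with equal probability, so
\[
\Var(\ptss)=(2s_1-s_2)^2=\log^2\frac{9\gamma}{4\sqrt2}.
\]
This is unbounded in $\gamma$, although $\kappa=2$ throughout.

When $\imin=1$, the proof in \cite{XCHCX} uses \eqref{eq:CK} at $m=0$, which
amounts to assuming $|\Phi|\le c_\kappa$. Theorem~\ref{thm:log} covers every
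such case. Indeed, $s_1$ and $\Phi$ both lie in $[\log a,\log b]$, so this
assumption gives $|s_1|\le c_\kappa+\log\kappa\le2c_\kappa$. Then
$L\le2c_\kappa$, and \eqref{eq:old-log} follows. Alternatively, one can replace
$s_0=0$ by any number in $[\log a,\log b]$, such as the logarithm of a diagonal
entry of $\bA$. Then $|s_1-s_0|\le\log\kappa$, and the proof above gives the
same mean and $L=4\log(2\kappa)$ for every window.

\subsection{Discussion of the sampling distribution and conditioning}
\label{sub:discussion}

It remains to choose the probabilities, and here we follow
\cite[Lemma 3.6]{XCHCX}. Let $w=\imax-\imin+1$ and $0<r<1$. Since
$\sum_jp_j=1$, the Cauchy--Schwarz inequality gives
\[
\Gamma(r)\ge\Gamma_*(r):=\Bigg(\sum_{j=\imin}^{\imax}r^{j-1}\Bigg)^2
=r^{2(\imin-1)}\Big(\frac{1-r^w}{1-r}\Big)^2,
\]
with equality exactly when $p_j\propto r^j$. Clearly $\Gamma_*(r)\le w^2$.

\begin{corollary}[Geometric sampling]\label{cor:opt}
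Let $\kappa>1$. If $p_j\propto\varrho^j$, then
\[
\Var(\xtss)\le4\kappa\|\bx\|^2\,\Gamma_*(\varrho)\le4w^2\kappa\|\bx\|^2 .
\]
If $p_j\propto r^j$ with $\varrho^2\le r<1$, then
\[
\Var(\ptss)\le L^2\,\Gamma_*(r)\le w^2L^2 .
\]
\end{corollary}

\begin{proof}
In the first case $\Gamma(\varrho)=\Gamma_*(\varrho)$, and in the second
$\Gamma(\varrho^2)\le\Gamma(r)=\Gamma_*(r)$. Insert these into
Theorems~\ref{thm:solve} and~\ref{thm:log}.
\end{proof}

With $r=\hrho^{\,2}$ in the second part, this recovers the optimized and
asymptotic bounds of \cite[Section 3.3]{XCHCX}, subject to the same correction
when $\imin=1$.

\paragraph{Dependence on the condition number.}
For a fixed window with $\imin\ge2$, Corollary~\ref{cor:opt} gives
$\Var(\ptss)=\mathcal{O}(\log^2\kappa)$ as $\kappa\to\infty$, in place of
$\mathcal{O}(\kappa\log^2\kappa)$. This order cannot be lowered in general. Take
$\bA=\operatorname{diag}(1,\kappa,\kappa)$, $\bz=(1,1,0)^\top$, and the window
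$\{2,3\}$ with $p_3/p_2=r\in[\varrho^2,1)$. Then $s_1=\log\frac{1+\kappa}2$ and
$s_2=s_3=\frac12\log\kappa$. Since $r\to1$ as $\kappa\to\infty$,
\[
\Var(\ptss)=\Big(\frac1{p_2}-1\Big)(s_1-s_2)^2
=r\log^2\frac{1+\kappa}{2\sqrt\kappa}\sim\frac14\log^2\kappa .
\]
We make no such claim for the factor $\kappa$ in Theorem~\ref{thm:solve}.

\section{Conclusion}\label{sec:conclusion}

Both TSS variance bounds follow from one inequality for projections onto nested
Krylov spaces. The reason is that each decrease in the Lanczos value for the
logarithm is an integral of squared CG increments over shifted systems. A
separate convergence theory for the quadrature is therefore unnecessary, and
leaving it out removes a factor of order $\kappa$ from the TSS-LogQF bound. Only
the first increment, $s_1-s_0$, depends on the scale of $\bA$, which explains
the correction needed when $\imin=1$.

\end{document}
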